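# GENERIC SMOOTHNESS OF THE MARGINAL FUNCTION IN PARAMETRIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a parametric convex program with finitely many variables and constraints, which has a Kuhn–Tucker point for every value of the parameter. We prove that if the data are of class $C^k$, $2\le k\le\infty$, then the marginal function is of class $C^{k-1}$ on an open dense set. No second order condition is imposed, and the data need be neither analytic nor generic. The Lagrange multipliers have local selections of class $C^{\lfloor (k-1)/2\rfloor}$ on such a set, although the optimal solution may be unique and nowhere differentiable. For every finite $k$ the marginal function can fail to be $C^k$ on every open set, and the theorem is false for quasiconvex programs with $C^\infty$ data.

## 1. INTRODUCTION

Differentiating the optimal value of a program with respect to its parameters is a basic task of sensitivity analysis (see [2], [5], [8]). Higher derivatives are usually obtained from the implicit function theorem at a nondegenerate solution. Nondegeneracy is typical when one may perturb the data ([10], [17]), and semialgebraic problems can be handled by stratification ([4], [6]). In a given smooth family, however, every solution may be degenerate to infinite order. Rademacher's and Alexandrov's theorems, and Yomdin's work on maxima of smooth families (see [19]), then give differentiability at almost all points under suitable hypotheses. They do not give a single open set of differentiability.

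Luc and Dien [14] found that linear programs need no nondegeneracy assumption. If the data are differentiable and the feasible sets compact, the solution map has local differentiable selections on an open dense set. Hence the nondifferentiability set of the marginal function is nowhere dense. See [13] for further developments, and [7], [9] for selections that are smooth everywhere.

We ask whether this property of the marginal function comes from linearity or from convexity. The route through exact selections is closed, since a $C^\infty$ convex program can have a unique solution that is nowhere differentiable. Our main result, Theorem 4.1, shows that convexity is nevertheless enough. If a convex program with $C^k$ data, $2\le k\le\infty$, has a Kuhn–Tucker point for each parameter, then on an open dense set its marginal function is $C^{k-1}$ and its multipliers have local $C^{\lfloor (k-1)/2\rfloor}$ selections. In particular, the nondifferentiability set is nowhere dense as soon as $k=2$. We know of no earlier proof of this last assertion, even for $C^\infty$ data.

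We first remove the constraints (Section 2) and construct polynomial curves that are optimal to high order (Section 3). The theorem follows in Section 4. There we also treat, for $C^\infty$ data, convex programs over semialgebraic cones and continuous branches of Kuhn–Tucker points of nonconvex programs. Section 5 shows that $C^{k-1}$ cannot be replaced by $C^k$ for any finite $k$, that quasiconvexity does not suffice, and that the existence of multipliers cannot be dropped. The order obtained for the multipliers is not claimed to be optimal, and for linear programs [14] requires less smoothness.

It is notable that the number of variables plays no role. For $k=\infty$ one can adapt the proof of Sard's theorem [16], but that theorem requires more derivatives as the dimension grows [18]. For finite $k$ we use instead successive affine rescalings of the decision variable, in the spirit of Néron's blowings-up (see [1]). Convexity controls the true solutions after each rescaling, and an integration over the parameter shows that the process cannot be obstructed on a whole open set.

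## 2. ELIMINATION OF THE CONSTRAINTS

Let $\Omega\subseteq R^r$ be open, and let $f,g_1,\dots,g_{p+q}$ be real functions of class $C^k$ on $\Omega\times R^s$, where $p,q\ge0$ and $2\le k\le\infty$. Put

$$M(\omega):=\{x\in R^s\mid g_i(\omega,x)\le0 \text{ for } i\le p,\ \ g_i(\omega,x)=0 \text{ for } i>p\},$$

$$m(\omega):=\inf\{f(\omega,x)\mid x\in M(\omega)\},\qquad L(\omega,x,\lambda):=f(\omega,x)+\sum_i\lambda_ig_i(\omega,x).$$

We call $(x,\lambda)$ a *Kuhn–Tucker pair* at $\omega$, and $\lambda$ a *multiplier*, if $x\in M(\omega)$, $\nabla_xL(\omega,x,\lambda)=0$, and $\lambda_i\ge0$, $\lambda_ig_i(\omega,x)=0$ for $i\le p$. Our hypotheses are the following.

**(C)** For each $\omega$, the functions $f(\omega,\cdot)$ and $g_i(\omega,\cdot)$, $i\le p$, are convex, and the functions $g_i(\omega,\cdot)$, $i>p$, are affine.

**(K)** There is a Kuhn–Tucker pair at each $\omega\in\Omega$.

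Condition (K) holds for linear programs with finite value, and for solvable convex programs satisfying Slater's condition [15, §28]. Under (C), every Kuhn–Tucker pair satisfies

$$m(\omega)=f(\omega,x)=\min_{R^s}L(\omega,\cdot,\lambda).\tag{1}$$

Open sets are always nonempty. The letter $C$ denotes constants that may change from line to line. A subset of $R^r\times R^N$ *covers* a set $W\subseteq R^r$ if its projection to $R^r$ contains $W$.

**Proposition 2.1.** *Assume (C) and (K), and let $W_0\subseteq\Omega$ be open. There exist an open set $W_1\subseteq W_0$, an open ball $B\subseteq R^n$ with $0\le n\le s$, a compact set $K\subseteq B$, and a relatively closed set $Z\subseteq W_1\times K$ covering $W_1$, with the following properties.*

*(i) There is a $C^k$ function $\varphi(\omega,y)$ on $W_1\times B$, convex in $y$, such that $\nabla_y\varphi=0$ and $\varphi=m(\omega)$ on $Z$.*

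*(ii) There are a continuous selection $\lambda(\cdot)$ of multipliers on $W_1$ and a $C^{k-1}$ map $\Lambda$ on $W_1\times B$ such that*

$$|\Lambda(\omega,y)-\lambda(\omega)|^2\le C\,(\varphi(\omega,y)-m(\omega))\quad\text{on } W_1\times B.\tag{2}$$

The proof rests on two lemmas that do not involve convexity.

**Lemma 2.1.** *If a countable union of compact sets covers an open set $W_0$, then one of these sets covers an open subset of $W_0$.*

*Proof.* The projections are closed, so Baire's theorem applies. □

**Lemma 2.2.** *Let $X$ be closed in $\Omega\times R^s$. Suppose that at each $\omega$ there is a Kuhn–Tucker pair with $(\omega,x)\in X$. Given an open set $W_0\subseteq\Omega$, one can find:*

- *sets $W_1,B,K,Z$ of the kind described in Proposition 2.1, with $W_1$ relatively compact in $\Omega$;*
- *an index set $I$ and a splitting $x=(x^1,y)\in R^{|I|}\times R^n$ of the coordinates;*
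- *bounded maps $\psi(\omega,y)=(\psi^1(\omega,y),y)$ and $\Lambda(\omega,y)$ on $W_1\times B$, of classes $C^k$ and $C^{k-1}$,*

*such that the following hold.*

*(a) $g_i(\omega,\psi)=0$ for $i\in I$, and the matrix $(\nabla_{x^1}g_i(\omega,\psi))_{i\in I}$ has a bounded inverse.*

*(b) $\Lambda_i=0$ for $i\notin I$, $\Lambda_i\ge0$ for $i\le p$, and $\nabla_{x^1}L(\omega,\psi,\Lambda)=0$.*

*(c) At the points of $Z$, $(\psi,\Lambda)$ is a Kuhn–Tucker pair, $(\omega,\psi)\in X$, and $\varphi:=f(\omega,\psi)$ satisfies $\nabla_y\varphi=0$.*

*Proof.* Among the multipliers associated with a given $(\omega,x)$, take one whose support $I$ is minimal. The gradients $\nabla_xg_i$, $i\in I$, are linearly independent. Otherwise we could move $\lambda$ along a linear relation between them until a first component vanished. Hence the matrix in (a) is invertible for some splitting of the coordinates.

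For a fixed $I$ and a fixed splitting, let $T$ be the set of triples $(\omega,x,\lambda)$ such that $(\omega,x)\in X$, $(x,\lambda)$ is a Kuhn–Tucker pair with support $I$, and this matrix is invertible. The set $T$ is locally closed.

Near a point of $T$, the implicit function theorem represents the solutions of $g_i=0$, $i\in I$, as $x=\psi(\omega,y)$, with $(\omega,y)$ in a product $V\times B$ of open balls. The equations in (b) then determine $\Lambda$. After shrinking the balls, $V$ is relatively compact in $\Omega$, the required bounds hold, and the components $\Lambda_i$, $i\in I$, keep their signs. A small compact neighborhood in $T$ of our point consists of the triples $(\omega,\psi,\Lambda)$ with $(\omega,y)$ in a compact set $Z'\subseteq V\times B$.

Countably many such neighborhoods exhaust all the sets $T$. By Lemma 2.1, one of the sets $Z'$ covers an open set $W_1\subseteq W_0$. Let $Z$ be its part over $W_1$, and let $K$ be its projection to $B$. Finally, $\varphi=L(\omega,\psi,\lambda)$ for every fixed $\lambda$ supported in $I$. The chain rule therefore gives $\nabla_y\varphi=0$ on $Z$. □

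*Proof of Proposition 2.1.* Apply Lemma 2.2 with $X=\Omega\times R^s$. For fixed $(\omega,y)$, the function $L(\omega,\cdot,\Lambda(\omega,y))$ is convex. Its gradient inequality between $\psi(\omega,y)$ and $\psi(\omega,y')$ reads, by (a) and (b),

$$\varphi(\omega,y')\ge\varphi(\omega,y)+\langle\nabla_yL(\omega,\psi(\omega,y),\Lambda(\omega,y)),\,y'-y\rangle .$$

So $\varphi(\omega,\cdot)$ has a subgradient at every point and is convex. Together with (c) and (1), this proves (i).

Now let $(\omega,y_0)\in Z$, $\lambda:=\Lambda(\omega,y_0)$ and $l:=L(\omega,\cdot,\lambda)$. Take $y\in B$ and $x:=\psi(\omega,y)$. The gradient and the Hessian of $l$ are bounded on the unit ball about $x$ by a constant $C_0$ independent of these choices. By (1),

$$m(\omega)\le l\big(x-\nabla l(x)/C_0\big)\le\varphi(\omega,y)-|\nabla l(x)|^2/(2C_0).$$

Moreover, $\nabla_{x^1}l(x)=\sum_{i\in I}(\lambda_i-\Lambda_i(\omega,y))\nabla_{x^1}g_i(\omega,x)$. Thus (a) yields (2)  with $\lambda(\omega)=\lambda$. In particular, $\lambda$ does not depend on the choice of $y_0$. The resulting function $\lambda(\cdot)$ is bounded and has a closed graph, so it is continuous. □

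## 3. APPROXIMATE SELECTIONS OF OPTIMAL SOLUTIONS

In this section $W_1,B,K,Z,\varphi$ are as in Proposition 2.1. Thus

$$m(\omega)=\min_B\varphi(\omega,\cdot)=\min_K\varphi(\omega,\cdot),$$

and $m$ is continuous on $W_1$.

Let $e\in R^r$, let $\ell$ be a positive integer, and let $W$ be open and relatively compact in $W_1$. We say that $W$ has *property $P(\ell,e)$* if there are polynomial curves $u_\omega(t)$, $\omega\in W$, with bounded degrees and coefficients and with $u_\omega(0)\in K$, such that

$$\varphi(\omega+te,u_\omega(t))-m(\omega+te)=o(|t|^\ell)\quad\text{as } t\to0,\text{ uniformly in }\omega\in W.\tag{3}$$

Open subsets inherit this property.

**Proposition 3.1.** *Let $W_0\subseteq W_1$ be open.*

*(i) If $k<\infty$, then for each $e$ some open subset of $W_0$ has property $P(k-1,e)$.*

*(ii) If $k=\infty$, then some open subset of $W_0$ has property $P(\ell,e)$ for all $\ell$ and $e$.*

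We prepare (i) first. The starting point is a form of the classical attainment theorem for convex polynomials (cf. [2]).

**Lemma 3.1.** *Let $h$ be a convex polynomial on $R^n$ of degree at most $d$. For some positive integer $N$, one of the following holds.*

*(a) There is $v$ with $|v|\le N$ such that $h(\tau v)=h(0)-\tau$ for all $\tau\in R$.*

*(b) There are an orthogonal projection $\Pi$ and a point $c$ with $|c|\le N$ such that $h=h\circ\Pi$ and*

$$h(c+\zeta)-h(c)\ge|\Pi\zeta|^d/N\quad\text{for }|\zeta|\le1.$$

*Proof.* Let $Y$ be the set of $v$ for which $h(\tau v)$ is bounded above on $\tau\ge0$. For $v\in Y$, the convex polynomial $\tau\mapsto h(\tau v)$ is affine. If it is nonconstant for some $v\in Y$, we get (a).

Otherwise $h$ is constant on $Rv$ for each $v\in Y$, and hence on all parallel lines. So $Y$ is a subspace, and $h=h\circ\Pi$ for the projection $\Pi$ onto $Y^\perp$. On $Y^\perp$ the function $h$ has no direction of recession, so it attains its minimum at some point $c$ [15, §§8, 27].

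For a unit vector $v\in Y^\perp$, the polynomial $Q(\tau):=h(c+\tau v)-h(c)$ is nonzero and nondecreasing on $\tau\ge0$. By compactness, $Q(1)$ has a positive lower bound independent of $v$. For $0<\tau\le1$, the coefficients of $\sigma\mapsto Q(\tau\sigma)$ are bounded by a constant times its maximum $Q(\tau)$ on $[0,1]$. Therefore $Q(1)\le C\tau^{-d}Q(\tau)$, which gives (b). □

Suppose now that $k<\infty$, and fix $e$. A *frame* is a triple $\alpha=(\omega,u,A)$, where $u(t)$ is a vector polynomial, $A(t)$ is an $n\times n$ matrix polynomial, and $(\omega,u(0))\in Z$. Sets of frames will have bounded degrees, so they lie in a Euclidean space. For $(t,\xi)$ near the origin, put

$$\varphi_\alpha(t,\xi):=\varphi(\omega+te,\,u(t)+A(t)\xi).$$

This function is $C^k$ and is convex in $\xi$. Its Taylor estimates are uniform over any compact set of frames.

Let $2\le d\le k$. A compact set $E$ of frames *has order $d$* if the following two conditions hold.

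**(A)** For each $\alpha\in E$, the map $\nabla_\xi\varphi_\alpha$ and its derivatives up to order $d-2$ vanish at the origin.

**(B)** There are $C,\rho>0$ and $0<\kappa\le1$ with this property. Whenever $\alpha\in E$, $0<|t|\le\rho$ and $(\omega+te,y')\in Z$, one can write

$$y'=u(t)+A(t)\xi\quad\text{with}\quad|\xi|\le C\big(|y'-u(0)|+|t|\big)^\kappa .$$

The vectors $\xi$ in (B) are uniformly bounded. For such a $\xi$ and for small $(t,\zeta)$, convexity gives

$$0\le\varphi_\alpha(t,\zeta)-m(\omega+te)\le\langle\nabla_\xi\varphi_\alpha(t,\zeta),\,\zeta-\xi\rangle.\tag{4}$$

By (A), the Taylor polynomial of $\varphi_\alpha$ of degree $d-1$ depends only on $t$. Call it $T_\alpha(t)$. Let $H_\alpha(t,\xi)$ be the homogeneous term of degree $d$, and put $h_\alpha:=H_\alpha(1,\cdot)$. Uniformly for $\alpha\in E$ and bounded $\zeta$,

$$\varphi_\alpha(t,t\zeta)=T_\alpha(t)+t^dh_\alpha(\zeta)+o(|t|^d),\tag{5}$$

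$$\nabla_\xi\varphi_\alpha(t,t\zeta)=t^{d-1}\nabla h_\alpha(\zeta)+o(|t|^{d-1}).\tag{6}$$

If $d<k$, the remainder in (6) is $O(|t|^d)$. Letting $t\downarrow0$ in (5) shows that $h_\alpha$ is convex. If $d$ is odd, letting $t\uparrow0$ shows that it is also concave, and hence affine.

**Lemma 3.2.** *Let $E$ have order $d$. Suppose that all $h_\alpha$, $\alpha\in E$, satisfy alternative (a) of Lemma 3.1 with the same $N$. Then $E$ covers no open set.*

*Proof.* In (5) take $\zeta=\pm\tau v$, with the sign of $t^d$. Since $\tau$ can be arbitrarily large,

$$\big(m(\omega+te)-T_\alpha(t)\big)/|t|^d\to-\infty\quad\text{as }t\to0,\text{ uniformly on }E.\tag{7}$$

On the other hand, (4)–(6) with $\zeta=0$, together with (B), give

$$m(\omega+te)-T_\alpha(t)\ge-C|t|^d-C|t|^{d-1}\big(|y'-u(0)|+|t|\big)^\kappa\tag{8}$$

whenever $t$ is small and $(\omega+te,y')\in Z$.

Assume that $E$ covers an open set $W$. Let $\alpha(\omega)$ be the lexicographically least frame of $E$ over $\omega\in W$, and let $y(\omega)$ be its point $u(0)$. These are bounded Borel functions. Choose $\chi\in C_c^\infty(W)$ with $\chi\ge0$ and $\int\chi=1$, and set

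$$\Theta(t):=\int\big(m(\omega+te)-T_{\alpha(\omega)}(t)\big)\chi(\omega)\,d\omega .$$

This function is $C^\infty$ near $0$, because it is the difference of $\int m(\omega)\chi(\omega-te)\,d\omega$ and a polynomial.

By (7), $\Theta(t)/|t|^d\to-\infty$. Next use (8) with $y'=y(\omega+te)$. Translations are continuous in $L^1$, so

$$\int|y(\omega+te)-y(\omega)|^\kappa\chi(\omega)\,d\omega\to0 .$$

As $\Theta\le0$ near $0$, we obtain $\Theta(t)=o(|t|^{d-1})$. For a smooth function this implies $\Theta(t)=O(|t|^d)$, a contradiction. □

**Lemma 3.3.** *Let $E$ have order $d<k$. Let $E'$ be a compact set of triples $(\alpha,\Pi,c)$, $\alpha\in E$, such that $h_\alpha,\Pi,c$ satisfy alternative (b) of Lemma 3.1 with the same $N$. Put $D(t):=t\Pi+(\mathrm{Id}-\Pi)$. Then the frames*

$$\alpha^+:=\big(\omega,\ u(t)+tA(t)c,\ A(t)D(t)\big),\qquad(\alpha,\Pi,c)\in E',$$

*form a compact set of order $d+1$.*

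*Proof.* Compactness is clear. Write $h=h_\alpha$. Then $\nabla h(c)=0$, and $\nabla h(\zeta)=\nabla h(\Pi\zeta)$ lies in the range of $\Pi$. Hence

$$\nabla_\xi H_\alpha\big(t,tc+D(t)\xi\big)=t^{d-1}\nabla h(c+\Pi\xi)=O(|t|^{d-1}|\xi|).$$

Since $d<k$, we also have $\nabla_\xi\varphi_\alpha=\nabla_\xi H_\alpha+O(|(t,\xi)|^d)$. Consequently

$$\nabla_\xi\varphi_{\alpha^+}(t,\xi)=D(t)\nabla_\xi\varphi_\alpha\big(t,tc+D(t)\xi\big)=O(|(t,\xi)|^d).$$

This is (A) for the order $d+1$.

To prove (B), let $y'$ and $\xi$ be as in (B) for $\alpha$. In the frame $\alpha^+$, the point $y'$ is represented by

$$\xi^+=w+(\mathrm{Id}-\Pi)(\xi-tc),\qquad w:=\Pi(\xi/t-c).$$

It suffices to show that

$$|w|\le C(|t|+|\xi|)^{1/d},\tag{9}$$

for then (B) holds with $\kappa/d$ in place of $\kappa$.

We may assume $w\ne0$. Then $\Pi\neq0$, so $h$ is not affine and $d$ is even. Apply (4) at the point $t\zeta$, use (6) with remainder $O(|t|^d)$, and divide by $t^d$. This gives

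$$\langle\nabla h(\zeta),\,\xi/t-\zeta\rangle\le C(|t|+|\xi|)\quad\text{for }|\zeta|\le N+1.\tag{10}$$

Take $v:=w/|w|$, $\tau:=\min\{1,|w|/2\}$ and $\zeta:=c+\tau v$. The left side of (10) equals $(|w|-\tau)\langle\nabla h(\zeta),v\rangle$. By convexity,

$$\langle\nabla h(\zeta),v\rangle\ge\big(h(\zeta)-h(c)\big)/\tau\ge\tau^{d-1}/N .$$

Thus $\tau^{d-1}|w|\le C(|t|+|\xi|)$. The right side is bounded, so $|w|$ is bounded and $\tau$ is comparable to $|w|$. This proves (9). □

Each use of these lemmas will shrink the open set, so the case $k=\infty$ needs a separate argument. A smooth map is *flat* at a point if it vanishes there together with all its derivatives. The next lemma adapts the decomposition used in the proof of Sard's theorem.

**Lemma 3.4.** *Let $F(\omega,y)$ be a $C^\infty$ map on an open subset of $R^r\times R^n$, and let $S$ be a $\sigma$-compact set of zeros of $F$. Then $S$ is a countable union of compact sets of the following two types.*

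*(a) Sets whose projection to $R^r$ has measure zero.*

*(b) Sets $\{(\omega,\sigma(\omega,z))\mid(\omega,z)\in Y\}$, where $Y$ is compact, $\sigma$ is $C^\infty$ near $Y$, the vector $z$ consists of some of the coordinates of $\sigma(\omega,z)$, and $F(\omega,\sigma(\omega,z))$ is flat at each point of $Y$.*

*Proof.* We use induction on $n\ge0$. The points of $S$ at which $F$ is flat form a countable union of sets of type (b), with $\sigma(\omega,z)=z$.

At any other point of $S$, some partial derivative $h$ of a component of $F$, possibly of order zero, satisfies $h=0$ and $\nabla h\ne0$. There are countably many such $h$. Fix one, and consider the smooth hypersurface $\{h=0,\ \nabla h\ne0\}$.

Its points with $\nabla_yh=0$ are critical for its projection to $R^r$. By Sard's theorem, the critical values of a $C^\infty$ map have measure zero. So these points contribute sets of type (a).

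Points with $\nabla_yh\ne0$ occur only if $n\ge1$. They lie in countably many smooth graphs over $\omega$ and $n-1$ of the coordinates of $y$. Apply the induction hypothesis to the restriction of $F$ to each graph. □

*Proof of Proposition 3.1.* (i) Take an open ball $W$ whose closure lies in $W_0$. The constant frames $(\omega,y,\mathrm{Id})$, with $(\omega,y)\in Z$ and $\omega\in\overline W$, form a compact set of order $2$ covering $W$.

Suppose that a set $E$ of order $d$ covers an open set $W$. For each $N$, let $E_N$ be the set of $\alpha\in E$ for which $h_\alpha$ satisfies alternative (a) of Lemma 3.1. Let $E'_N$ be the set of triples $(\alpha,\Pi,c)$ satisfying alternative (b). These sets are compact, and their union covers $W$. By Lemma 3.2, no $E_N$ covers an open set. By Lemma 2.1, some $E'_N$ therefore covers an open subset of $W$.

If $d<k$, Lemma 3.3 gives a set of order $d+1$ covering that subset, and we repeat the argument. When $d=k$, choose for each $\omega$ in that subset a triple of $E_N'$ over $\omega$, and put $u_\omega(t):=u(t)+tA(t)c$. By (6),

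$$\nabla_\xi\varphi_\alpha(t,tc)=o(|t|^{k-1})$$

uniformly. Now (4) and the boundedness of $\xi$ give (3) with $\ell=k-1$.

(ii) Apply Lemma 3.4 to $F=\nabla_y\varphi$ and $S=Z$. By Lemma 2.1, a set of type (b) covers an open set $W$ relatively compact in $W_0$. Given $\ell$, $e$ and $\omega\in W$, choose $z$ with $(\omega,z)\in Y$. Let $u_\omega$ be the Taylor polynomial of degree $\ell$ of $t\mapsto\sigma(\omega+te,z)$. Flatness and compactness give

$$\nabla_y\varphi(\omega+te,u_\omega(t))=O(|t|^{\ell+1})$$

uniformly. By convexity, $0\le\varphi-m\le(\operatorname{diam}B)\,|\nabla_y\varphi|$, and (3) follows. □

## 4. SMOOTHNESS OF THE MARGINAL FUNCTION AND OF THE MULTIPLIERS

We pass from expansions to derivatives by a standard converse of Taylor's theorem. Put $\mathcal E_j:=\{0,1,\dots,j\}^r$. A polynomial of degree at most $j$ that vanishes on $\mathcal E_j$ is zero. By duality, each partial derivative of order $\ell\le j$ is a linear combination of the operators $\partial_e^\ell$, $e\in\mathcal E_j$.

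**Lemma 4.1.** *Let $v$ be continuous on an open set $W$, and let $1\le\ell\le j$. Suppose that for each $e\in\mathcal E_j$,*

$$v(\omega+te)=\sum_{i=0}^{\ell}c_{i,e}(\omega)t^i+o(|t|^\ell)$$

*locally uniformly in $\omega$. Then $v$ is of class $C^\ell$.*

*Proof.* The $\ell$th difference of $v$ with step $te$, divided by $t^\ell$, converges locally uniformly to $\ell!\,c_{\ell,e}$. It also converges to $\partial_e^\ell v$ in the sense of distributions. Thus all distributional derivatives of order $\ell$ are continuous functions. □

**Theorem 4.1.** *Assume (C) and (K), with data of class $C^k$, $2\le k\le\infty$. Every open set $W_0\subseteq\Omega$ contains an open set $W$ on which the following hold.*

*(i) The marginal function $m$ is of class $C^{k-1}$.*

*(ii) If $k<\infty$, the distributional derivatives of $m$ of order $k$ are Radon measures. If $k$ is odd, they are bounded functions.*

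*(iii) The multipliers have a selection of class $C^{\lfloor(k-1)/2\rfloor}$.*

*For $k=\infty$, both classes mean $C^\infty$. In particular, the points at which $m$ is not differentiable form a nowhere dense set.*

*Proof.* Let $k<\infty$. Apply Proposition 2.1, and then apply Proposition 3.1(i) successively to the finitely many $e\in\mathcal E_k$. We obtain an open set $W$ with property $P(k-1,e)$ for all these $e$.

The functions $t\mapsto\varphi(\omega+te,u_\omega(t))$ have uniformly bounded derivatives of order $k$ near $0$. Let $Q_\omega$ be their Taylor polynomials of degree $k-1$. Uniformly in $\omega\in W$ we have

$$m(\omega+te)=Q_\omega(t)+o(|t|^{k-1}),\qquad m(\omega+te)\le Q_\omega(t)+C|t|^k.\tag{11}$$

The first relation and Lemma 4.1 prove (i). They also identify $Q_\omega$ with the Taylor polynomial of $t\mapsto m(\omega+te)$.

For $0\le\chi\in C_c^\infty(W)$, put $\mu(t):=\int m(\omega+te)\chi(\omega)\,d\omega$. Integrate the inequality in (11), and let $t$ tend to $0$ from either side. This gives

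$$(\pm1)^k\mu^{(k)}(0)\le k!\,C\int\chi .$$

So $k!\,C-\partial_e^km$ is a nonnegative distribution, and hence a measure. If $k$ is odd, $k!\,C+\partial_e^km$ is nonnegative as well. This proves (ii).

By (2) and (3),

$$\lambda(\omega+te)=\Lambda(\omega+te,u_\omega(t))+o(|t|^{(k-1)/2})$$

uniformly. Since $\Lambda$ is $C^{k-1}$ and $\lambda$ is continuous, Lemma 4.1 gives (iii).

If $k=\infty$, Proposition 3.1(ii) provides a single open set on which these arguments work for every finite order. □

For $C^\infty$ data, (iii) applied to the dual of a linear program gives the smooth selection of [14]. The next consequence concerns the shadows studied by Kiselman [11], who showed that the shadow of a $C^\infty$ convex body need not have a $C^2$ boundary.

**Corollary 4.1.** *Let a compact convex body have a $C^k$ boundary, $2\le k\le\infty$. The boundary of its image under a surjective linear map is $C^{k-1}$ outside a relatively nowhere dense subset.*

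*Proof.* Place the origin inside the body, and let $\gamma$ be its gauge. Choose a smooth convex function $\Phi$ that vanishes exactly on $(-\infty,0]$. The body is $\{g\le0\}$, where $g:=\Phi(\gamma-\frac12)-\Phi(\frac12)$ is convex and $C^k$.

Given a boundary point of the image, choose linear coordinates in which the map is $(\omega,x)\mapsto(\omega,x_1)$ and the point is $(0,-1)$. Near this point, the boundary is the graph of $\min\{x_1\mid g(\omega,x)\le0\}$. Slater's condition holds for $\omega$ near $0$, so Theorem 4.1 applies. □

For $C^\infty$ data there are two further results. The first includes nonlinear convex semidefinite programs. Let $Q\subseteq R^p$ be a closed convex semialgebraic cone with dual cone $Q^*$, and replace the constraints by $g(\omega,x)\in-Q$. A Kuhn–Tucker pair is then defined by $\nabla_xL=0$ and

$$(g(\omega,x),\lambda)\in\Sigma:=\{(a,\lambda)\in(-Q)\times Q^*\mid\langle a,\lambda\rangle=0\}.$$

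**Proposition 4.1.** *In this setting, assume that the data are $C^\infty$, that $L(\omega,\cdot,\lambda)$ is convex for all $\omega$ and all $\lambda\in Q^*$, and that (K) holds. Then $m$ is $C^\infty$ on an open dense set. If the Kuhn–Tucker pairs can be chosen locally bounded, then $m$ also has Taylor expansions of all orders at Lebesgue almost every point.*

*Proof.* A semialgebraic set is a finite union of smooth images of open cubes [3, §2.9]. For each such parametrization $\eta\mapsto(a(\eta),\lambda(\eta))$ of a part of $\Sigma$, put

$$F(\omega,x,\eta):=\big(\nabla_xL(\omega,x,\lambda(\eta)),\ g(\omega,x)-a(\eta)\big).$$

If $(x^*,\lambda^*)$ is a Kuhn–Tucker pair at $\omega$, then for all $(x,\eta)$,

$$m(\omega)\le L(\omega,x,\lambda^*)\le f(\omega,x)+\langle\lambda^*,g(\omega,x)-a(\eta)\rangle,$$

$$m(\omega)\ge L(\omega,x^*,\lambda(\eta))\ge f(\omega,x)+\langle\lambda(\eta),g(\omega,x)-a(\eta)\rangle+\langle\nabla_xL(\omega,x,\lambda(\eta)),x^*-x\rangle .$$

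Hence $|m(\omega)-f(\omega,x)|\le C|F(\omega,x,\eta)|$ as long as $x,x^*,\lambda(\eta),\lambda^*$ stay bounded.

Decompose the zero sets of these maps $F$ by Lemma 3.4. In any given open set, a set of type (b) covers an open subset $W$, and so provides bounded Kuhn–Tucker pairs over $W$. Let $\sigma^1$ be the $x$-component of $\sigma$. For $(\omega,z)\in Y$ and nearby $\omega'\in W$, flatness gives

$$|m(\omega')-f(\omega',\sigma^1(\omega',z))|\le C_\ell|\omega'-\omega|^\ell\quad\text{for every }\ell.$$

Thus $m$ is continuous on $W$, and it is $C^\infty$ there by Lemma 4.1.

Almost every $\omega$ lies in the projection of some set of type (b). Under the additional hypothesis, the last estimate holds for all $\omega'$ near such an $\omega$. □

**Proposition 4.2.** *Return to the constraints of Section 2, with $C^\infty$ data but without assumption (C). Let $x(\cdot)$ be continuous on $\Omega$, and suppose that each $x(\omega)$ belongs to a Kuhn–Tucker pair at $\omega$. Then $f(\omega,x(\omega))$ is $C^\infty$ on an open dense set.*

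*Proof.* Start from any open subset of $\Omega$. Apply Lemma 2.2 to the graph of $x(\cdot)$, and then Lemmas 3.4 and 2.1 to $\nabla_y\varphi$ and $Z$. On a smaller open set we obtain

$$f(\omega,x(\omega))=G(\omega,z(\omega)),\qquad G(\omega,z):=\varphi(\omega,\sigma(\omega,z)).$$

Here $z(\cdot)$ is continuous, because it consists of at most $s$ coordinates of $x(\cdot)$, and $\nabla_zG$ is flat on its graph.

We claim that, for any smooth $G$ with this flatness property, the function $v(\omega):=G(\omega,z(\omega))$ has the partial derivatives $G_{\omega_i}(\omega,z(\omega))$. These are continuous, and each $G_{\omega_i}$ has the same flatness property. So the claim implies the proposition.

Consider a segment $\omega+te$, $0\le t\le\delta$, where $e$ is plus or minus a coordinate vector. Use $t$ as the argument along it. Cover the range of $z$ by $O(\delta^{-s})$ closed cubes of diameter at most $\delta$.

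Put $t_0:=0$. If $t_j<\delta$, choose a cube containing $z(t)$ for a sequence of values $t>t_j$ tending to $t_j$. Let $t_{j+1}$ be the last time in $[0,\delta]$ at which $z$ lies in that cube. No cube is used twice, so we reach $\delta$ in $O(\delta^{-s})$ steps. The points $z_j:=z(t_j)$ satisfy $|z_{j+1}-z_j|\le\delta$.

Flatness and the continuity of $z$ give, respectively,

$$G(t_{j+1},z_{j+1})-G(t_{j+1},z_j)=O(\delta^{s+2}),$$

$$G(t_{j+1},z_j)-G(t_j,z_j)=\big(G_t(0,z_0)+o(1)\big)(t_{j+1}-t_j).$$

Summing over $j$, we get $v(\omega+\delta e)-v(\omega)=G_t(0,z_0)\,\delta+o(\delta)$. □

## 5. SHARPNESS OF THE RESULTS

The examples below concern $m(\omega)=\min_xf(\omega,x)$ with one real parameter. The minimum is always attained, so (K) holds. The only exception is the constrained program in (iv).

**Proposition 5.1.** *(i) For each odd $k\ge1$, there is $f\in C^k(R\times R)$, convex in $x$, such that $m$ has no Taylor expansion of order $k$ at any rational point.*

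*(ii) For each even $k\ge2$, there is $f\in C^k((0,1)\times R^2)$, convex in $x$, such that $m$ has a Lipschitz derivative of order $k-1$ on no interval.*

*(iii) There is $f\in C^\infty(R\times R)$, quasiconvex in $x$, such that $m$ is nondifferentiable at every rational point.*

*(iv) Every continuous function $w:R\to R$ is the unique solution $w(\omega)$ of $\min_xf(\omega,x)$ for some $C^\infty$ function $f$ convex in $x$. It is also the marginal function of a $C^\infty$ program satisfying (C). Hence (K) cannot be omitted from Theorem 4.1.*

The first lemma spreads one singularity over a dense set.

**Lemma 5.1.** *Let $1\le\ell\le k\le\infty$ with $\ell$ finite. Let $b\in C^k((-1,1)\times R)$ be convex (respectively, quasiconvex) in $x$, and suppose that:*

- *each $b(t,\cdot)$ attains its minimum $\beta(t)$ in $[-3,3]$;*
- *each $t\neq0$ has a neighborhood $I$ such that $b=\beta$ on $I\times J$ for some nondegenerate interval $J\subseteq[-3,3]$;*
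- *$\beta$ has no Taylor expansion of order $\ell$ at $0$.*

*Then there is $f\in C^k(R\times R)$, convex (respectively, quasiconvex) in $x$, whose minimum is attained and has no Taylor expansion of order $\ell$ at any rational point.*

*Proof.* Enumerate the rationals as $q_1,q_2,\dots$. We construct summands

$$b_j(\omega,x):=\varepsilon_j\chi_j(\omega)\,b(\omega-q_j,\sigma_j(x)),$$

keeping two properties at stage $j$. First, $b_1,\dots,b_j$ have a common minimizer in $[0,1]$ for each $\omega$. Second, near each $\omega\notin\{q_1,\dots,q_j\}$, a fixed nondegenerate closed subinterval of $[0,1]$ consists of common minimizers.

To construct $b_j$, take such an interval $J$ for $b_1,\dots,b_{j-1}$ over a neighborhood $I\subseteq(q_j-1,q_j+1)$ of $q_j$ that avoids $q_1,\dots,q_{j-1}$. Let $\sigma_j$ map $J$ affinely onto $[-3,3]$. Choose $0\le\chi_j\in C_c^\infty(I)$ equal to $1$ near $q_j$. Both properties are preserved.

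Choose $\varepsilon_j>0$ so small that $f:=\sum b_j$ converges in $C^k$ on compact sets and

$$|\varepsilon_j\chi_j(\omega)\beta(\omega-q_j)|\le2^{-j}|\omega-q_i|^{\ell+1}\quad\text{for all }\omega\text{ and all }i<j.$$

By compactness, all the summands have a common minimizer for each $\omega$. Each summand is nonincreasing to the left of it and nondecreasing to the right. So quasiconvexity is preserved, as is convexity, and

$$m(\omega)=\sum_j\varepsilon_j\chi_j(\omega)\beta(\omega-q_j).$$

The function $\beta$ is $C^k$ away from $0$. Near $q_i$, the terms with $j<i$ are therefore $C^k$, and those with $j>i$ sum to $O(|\omega-q_i|^{\ell+1})$. Thus the singularity of the $i$th term survives. □

For even $k$ we lengthen the curve of solutions by corrugations, as in the Nash–Kuiper construction [12]. Identify $R^2$ with $\mathbb C$. A *model* is a pair of $C^\infty$ functions $\gamma:[0,1]\to\mathbb C$ and $\mu:[0,1]\to R$ such that $|\gamma'|\ge1$ and $a:=-\mu^{(k)}/k!>0$. Put

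$$P(\omega,x):=a(\omega)\left|\frac{x-\gamma(\omega)}{\gamma'(\omega)}\right|^k+\mu(\omega).$$

At a point of the graph of $\gamma$, the Taylor term of $P$ of degree $k$ is

$$a\big(|\Delta x/\gamma'-\Delta\omega|^k-(\Delta\omega)^k\big).$$

Hence, with $C$ depending only on $k$,

$$|D^kP|\le Ca/|\gamma'|\quad\text{on the graph of }\gamma.\tag{12}$$

A $C^\infty$ function on $[0,1]\times\mathbb C$ *follows* the model if it is convex in $x$ and equals $P$ near this graph. Its marginal function is then $\mu$.

**Lemma 5.2.** *Let $k$ be even. There are $\varepsilon_0\in(0,\frac18]$ and $C$, depending only on $k$, with the following property. Let $f$ follow $(\gamma,\mu)$, and let $0<\beta\le\varepsilon\le\varepsilon_0$. For every sufficiently large $\nu$, there is a function $f_*$ following a model $(\gamma_*,\mu_*)$ such that:*

*(a) $|\gamma_*'|\ge(1+\varepsilon^2/8)|\gamma'|$ and $a_*=a\,(1+\beta\cos\nu\omega)+O(1/\nu)$;*

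*(b) $f_*-f$ is supported in the tube $U:=\{|x-\gamma(\omega)|\le2|\gamma'(\omega)|/\nu\}$, which is a neighborhood of the graph of $\gamma_*$;*

*(c) $|D^j(f_*-f)|\le C\varepsilon\,\nu^{j-k}\max a$ for $0\le j\le k$.*

*Proof.* The mean of $e^{i\varepsilon\cos\theta}$ over a period is a real number $J=1-\varepsilon^2/4+O(\varepsilon^4)$. Define a periodic function $\Gamma$ by

$$\Gamma(0)=0,\qquad 1+\Gamma'(\theta)=e^{i\varepsilon\cos\theta}/J.$$

Its $C^{k+1}$ norm is at most $C\varepsilon$. Set

$$\gamma_*:=\gamma+\nu^{-1}\gamma'\,\Gamma(\nu\omega),\qquad\mu_*:=\mu-(-1)^{k/2}k!\,\beta\nu^{-k}a\cos\nu\omega .$$

With $\theta:=\nu\omega$ we have

$$\gamma_*'/\gamma'=1+\Gamma'(\theta)+O(1/\nu),\qquad a_*/a=1+\beta\cos\theta+O(1/\nu).$$

These estimates persist under differentiation in $\theta$. They prove (a).

Put $\xi:=\nu(x-\gamma)/\gamma'$, so that $U=\{|\xi|\le2\}$ and $P=\nu^{-k}a|\xi|^k+\mu$. Then $P_*-P=\nu^{-k}aV$, where

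$$V:=\frac{a_*}{a}\left|\frac{\xi-\Gamma(\theta)}{\gamma_*'/\gamma'}\right|^k-|\xi|^k-(-1)^{k/2}k!\,\beta\cos\theta .$$

For large $\nu$, the function $V$ and its derivatives in $(\theta,\xi)$ up to order $k$ are bounded on $U$ by $C\varepsilon$. Also $f=P$ near $U$.

Fix a smooth function $\chi(\xi)$ equal to $1$ for $|\xi|\le1$ and supported in $|\xi|<2$. Let

$$f_*:=f+\chi(\xi)(P_*-P).$$

This equals $P_*$ for $|\xi|\le1$ and $f$ for $|\xi|\ge2$. In between, the Hessian of $|\xi|^k+\chi V$ in $\xi$ is positive definite if $\varepsilon_0$ is small. So $f_*$ is convex in $x$. The graph of $\gamma_*$ is $\xi=\Gamma(\theta)$, which lies in $|\xi|<1$. Thus $f_*$ follows the new model, and (b) holds.

On $U$, the first derivatives of $(\theta,\xi)$ with respect to $(\omega,x)$ are at most $2\nu$ for large $\nu$. The higher ones are $O(\nu)$, with constants depending on the model. The chain rule now gives (c) for large $\nu$. □

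*Proof of Proposition 5.1.* (i) Take a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,0]$, $\eta=1$ on $[1,2]$, and $\eta(\tau)=\tau^k$ for $\tau\ge3$. Define

$$Q(t,x):=t^{k+1}\int_0^{x/|t|}\eta\quad(t\ne0),\qquad Q(0,x):=\frac{(\max\{x,0\})^{k+1}}{k+1}.$$

Since $k+1$ is even, $Q$ is convex in $x$ and smooth away from the origin. It is positively homogeneous of degree $k+1$, and hence is $C^k$. Put

$$b(t,x):=t^kx+Q(t,x-1)+Q(t,-x-1).$$

For $t>0$, every point of $[-1-2t,-1-t]$ is a minimizer, and $b(-t,-x)=b(t,x)$. It follows that $\beta(t)=-|t|^k+\mathrm{const}\cdot t^{k+1}$. Apply Lemma 5.1 with $\ell=k$.

(ii) Start with $\gamma_1(\omega):=\omega$, $\mu_1(\omega):=-\omega^k$ and $f_1:=|x-\omega|^k-\omega^k$. Apply Lemma 5.2 repeatedly with

$$\varepsilon_j:=\varepsilon_0j^{-1/3},\qquad\beta_j:=\varepsilon_0/j.$$

Let $U_j$ be the tube supporting $f_{j+1}-f_j$. Once $\mu_j$ is known, fix $0<h_j\le2^{-j}$ so small that its $k$th differences satisfy $|\Delta_{h_j}^k\mu_j(\omega)|\ge h_j^ka_j(\omega)$ wherever they are defined. By Lemma 5.2 and (12), we can then take $\nu_j$ so large that:

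1. $\max a_{j+1}\le(1+2\beta_j)\max a_j$, and $U_j\subseteq U_{j-1}$ if $j>1$;
2. $\|f_{j+1}-f_j\|_{C^{k-1}}\le2^{-j}\min_{i\le j}h_i^k$;
3. on $U_j$, both $|D^kf_j|$ and $|D^kf_{j+1}|$ are at most $\delta_j:=C(\max a_j)(\varepsilon_j+1/\min|\gamma_j'|)$;
4. for each $\omega$ there is $\omega'$ with $|\omega'-\omega|\le2^{-j}$ and $a_{j+1}(\omega')\ge(1+\beta_j/2)a_j(\omega)$.

We have $\max a_j\le Cj^{1/4}$, while $\min|\gamma_j'|$ grows faster than any power of $j$. So $\delta_j\to0$.

Let $l>j$. Outside $U_j$ we have $f_l=f_j$. At a point of $U_j$, we have $D^kf_l=D^kf_{i+1}$, where $i<l$ is the last index such that $U_i$ contains the point. Therefore

$$|D^kf_l-D^kf_j|\le2\sup_{i\ge j}\delta_i$$

everywhere. Thus $f_j$ converges in $C^k$ to a function $f$ that is convex in $x$ and equals $f_1$ outside a compact set. Its minimum is attained, and $|m-\mu_j|\le h_j^k$.

Given an interval, start at its midpoint at a late stage and use property 4 repeatedly. Since $\sum\beta_j=\infty$, we obtain points $\omega_j$ in its middle half with $a_j(\omega_j)\to\infty$. Then

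$$|\Delta_{h_j}^km(\omega_j)|/h_j^k\ge a_j(\omega_j)-2^k\to\infty .$$

This excludes a Lipschitz derivative of order $k-1$ on the interval.

(iii) Apply Lemma 5.1 with $k=\infty$, $\ell=1$ and $b(t,x):=t\,\eta(x)$. Here $\eta$ is smooth and nondecreasing, with $\eta(x)=\pm1$ for $\pm x\ge1$. In this case $\beta(t)=-|t|$.

(iv) Let $\Phi$ be as in the proof of Corollary 4.1. For each rational $c$ and each sign, choose a smooth function $\chi_{c,\pm}\ge0$ that is positive exactly on $\{\omega\mid\pm(c-w(\omega))>0\}$. With sufficiently small positive weights, the sum

$$f(\omega,x):=\sum_{c,\pm}\varepsilon_{c,\pm}\,\chi_{c,\pm}(\omega)\,\Phi(\pm(x-c))$$

is $C^\infty$. It is nonnegative and convex in $x$, and it vanishes exactly when $x=w(\omega)$. This proves the first assertion. For the second, note that $w(\omega)=\min\{x\mid f(\omega,x)\le0\}$. □
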